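\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\KD}{\mathrm{KD}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Differentially Private Synthetic Data for Kernel Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely an $\epsilon$-differentially private synthetic dataset can reproduce the kernel density of $n$ sensitive records at all points simultaneously. For the Gaussian kernel and records in a cube of diameter $\rho\ge1$ in $\R^d$, the binning algorithm of Krea\v{c}i\'c et al.\ guarantees error of order $(\rho^d/\epsilon n)^{1/(d+1)}$. We prove that the optimal error is $\Theta(\min\{1,d\log(2+\rho)/(\epsilon n)\})$, with absolute constants, for all $d$, $n$ and $\epsilon\le1$. The same rate holds for the Laplace, Cauchy and Mat\'ern kernels. We also treat every bounded positive definite kernel on an arbitrary domain. For large $n$, the optimal error is within a universal factor of $(\omega^2+\Delta)/(\epsilon n)$, where $\Delta$ is the sensitivity of the kernel and $\omega$ is the expected supremum of the Gaussian process whose covariance is the kernel. In particular, the rate $1/n$ is attainable if and only if $\omega$ is finite.
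\end{abstract}

\section{Introduction}

A hospital or a bank that cannot share its records may be able to share a synthetic substitute produced under differential privacy (DP). A natural test of the substitute is whether its kernel density is close to that of the original data everywhere. \citet{kreacic} analyzed this criterion for a noisy histogram on a grid. Their worst-case guarantee requires a number of records exponential in the dimension $d$, and it decays as $(\epsilon n)^{-1/(d+1)}$. They left lower bounds open, and asked whether the error on Gaussian samples can be reduced to $O(n^{-1/2})$.

This paper determines the best error achievable by any $\epsilon$-DP algorithm. For the Gaussian kernel it decays as $1/(\epsilon n)$ without any assumption on the distribution of the input, and it grows linearly in $d$ up to a logarithm that we identify. For a general kernel, the coefficient of $1/(\epsilon n)$ is governed by the squared expected supremum of the associated Gaussian process.

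\subsection{Related work}

Write $N=\epsilon n$. Private synthetic data under kernel metrics goes back to \citet{balog}. The closest work to ours is \citet{kreacic}, whose problem and error measure we adopt. Besides the worst-case bound, they prove a bound in terms of heavy and light bins, and specialize it to Gaussian samples, where it contains a term of order $N^{-1/3}$.

\citet{hall} release kernel densities with Gaussian process noise, which gives only approximate DP. \citet{lin} obtain pure DP for functional summaries with a Laplace-like process. For the Gaussian kernel under pure DP, \citet{wagner} release a function whose error at a fixed point is $O(N^{-1/2})$ in any dimension, or $(\log N)^{O(d)}/N$ in low dimension; \citet{backurs} reduce the query time. \citet{fitz} and \citet{zou} answer any $q$ bounded queries on a universe of size $T$ with maximum error $O(\sqrt{\log T\log q/N})$ under pure DP. \citet{ding} find rates for maximum mean discrepancy (MMD) under approximate DP, in fixed dimension and up to logarithms. Section~\ref{sec:compare} compares these bounds with ours.

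Our algorithm draws on several earlier ideas. It is a factorization mechanism \citep{enu} followed by a projection onto feasible datasets \citep{ntz}. Its noise interpolates between Gaussian noise and the $K$-norm noise of \citet{ht}, and in one dimension it is the Huber noise of \citet{huber}. The noise density is a distance-penalized likelihood envelope, a device used by \citet{fitz} and related to the extension theorem of \citet{bcsz}. Like Fitzsimons, we bound the mass of the envelope at each distance and sum against the penalty. We do so with an inequality of \citet{vitale} in place of his sampling argument, which makes the bound independent of the number of bins and queries. Gaussian width has been used before to bound Euclidean error under pure DP, for example by \citet{nikolov}.

The usual lower bound method for pure DP is packing \citep{ht}, and we use it for radial kernels. For general kernels we give a different argument. It shares with \citet{bdkt} the idea of averaging over shifts of the input.

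\subsection{Our contribution}

\begin{itemize}
\item We give an $\epsilon$-DP algorithm that outputs exactly $n$ unweighted points. For any factorization of the kernel, its error is at most a constant times the product of two Gaussian widths, divided by $\epsilon n$ (Theorems~\ref{thm:dp} and~\ref{thm:utility}).
\item We prove upper and lower bounds for every bounded positive definite kernel. Both hold at finite $n$, and they agree up to a universal factor when $n$ is large (Theorem~\ref{thm:general} and Corollary~\ref{cor:iff}). The lower bound covers all $\epsilon$-DP mechanisms, whether or not they output datasets.
\item In the setting of \citet{kreacic}, we determine the optimal error up to absolute constants, jointly in the dimension, the edge of the cube, the number of records, the privacy budget and the failure probability (Theorem~\ref{thm:radial}). The result extends to a broad class of radial kernels, including nonsmooth ones.
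\end{itemize}
These results concern accuracy. The algorithm uses a number of bins exponential in $d$, and we make no claim of computational efficiency.

\subsection{Background}

\subsubsection{Kernel densities and Gaussian width}

We call a symmetric kernel $K$ positive definite if all its Gram matrices are positive semidefinite. Then $K(x,p)=\ip{\phi(x)}{\phi(p)}$ for a feature map $\phi$ into a real Hilbert space. The kernel density of $P=(p_1,\dots,p_n)$ is $\KD_P(x)=\frac1n\sum_iK(x,p_i)$.

The \emph{Gaussian width} and the \emph{radius} of a nonempty subset $S$ of a Hilbert space are
\[
\omega(S)=\sup_{S_0\subseteq S\text{ finite}}\E\max_{v\in S_0}\ip vg,
\qquad r(S)=\sup_{v\in S}\|v\|,
\]
where $g$ is a standard Gaussian vector in the span of $S_0$. Thus $\omega(\phi(X))$ is the expected supremum over $X$ of the centered Gaussian process with covariance $K$.

\subsubsection{Differential privacy}

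Two datasets in $X^n$ are neighbors if one is obtained from the other by replacing a record. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(P)\in\mathcal A]\le e^\epsilon\Pr[\mathcal M(P')\in\mathcal A]$ for all neighbors $P,P'$ and events $\mathcal A$. If the datasets differ in $j$ records, the inequality holds with $e^{j\epsilon}$. Post-processing preserves $\epsilon$-DP \citep{dr}.

\section{Problem formulation}

Records lie in a public set $X$, and densities are evaluated on a set $\Omega\supseteq X$. The error of a function $F$ on a dataset $P\in X^n$ is
\[
\err(F,P)=\sup_{x\in\Omega}|F(x)-\KD_P(x)|.
\]
We seek an $\epsilon$-DP mechanism whose output $Q\in X^n$ makes $\err(\KD_Q,P)$ small for every $P$. The optimal expected error is
\[
\mathcal E(n,\epsilon)=\inf_{\mathcal M\ \epsilon\text{-DP}}\ \sup_{P\in X^n}\E\,\err(\KD_{\mathcal M(P)},P).
\]
Our lower bounds allow the mechanism to release an arbitrary function $F$, so they also cover weighted datasets of any size. Each of their proofs inspects only finitely many values of $F$. Throughout, $0<\epsilon\le1$, $N=\epsilon n$, logarithms are natural, and $\delta$ denotes a failure probability.

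\section{Our Algorithm}

We describe one algorithm and then apply it twice, first to arbitrary kernels and then to radial kernels on $\R^d$.

\subsection{Binning with correlated noise}

If every bin receives independent noise, a finer grid means more noise. We instead add noise to an average of feature vectors. Our bound on its effect does not depend on the number of bins, so the rounding error can be made arbitrarily small.

\begin{defn}\label{def:fact}
A \emph{factorization} of $K$ consists of maps $a:\Omega\to H$ and $b:X\to H$ into a Hilbert space such that $K(x,p)-\ip{a(x)}{b(p)}$ does not depend on $p$. We put
\[
U=\{\pm a(x):x\in\Omega\},\qquad V=\{b(p)-b(q):p,q\in X\},
\]
write $\omega_U,\omega_V,r_U,r_V$ for their widths and radii, and require $0<\omega_U,\omega_V<\infty$.
\end{defn}

Let $\mu_P=\frac1n\sum_ib(p_i)$, and define the seminorm $S_U(z)=\sup_{y\in U}\ip yz$. Then
\begin{equation}\label{eq:seminorm}
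\err(\KD_Q,P)=S_U(\mu_Q-\mu_P).
\end{equation}
Since $\omega_V<\infty$, the set $b(X)$ is totally bounded (Fact~\ref{fact:entropy}), so the centers in Algorithm~\ref{alg:main} exist. Lemma~\ref{lem:noise} shows that the noise density can be normalized.

\begin{algorithm}[h]
\caption{Binning with correlated noise}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{CorrelatedBinning}{$P,\epsilon,a,b,\eta$}
\State Independently of $P$, fix centers $c_1,\dots,c_J\in X$ on which $b$ is not constant,
\Statex \hspace{3em} and a map $\pi:X\to\{c_1,\dots,c_J\}$ with $\|b(p)-b(\pi(p))\|\le\eta$ for all $p$
\State $P'\gets(\pi(p_1),\dots,\pi(p_n))$
\State $B\gets\operatorname{conv}\{b(c_i)-b(c_j):i,j\le J\}$ and $E\gets\operatorname{span}B$
\State Let $\|\cdot\|_B$ be the norm on $E$ with unit ball $B$, and $\lambda\gets3\omega_V$
\State $f(z)\gets\min_{u\in E}\{\lambda\|u\|_B+\frac12\|z-u\|^2\}$ for $z\in E$
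\State Draw $\xi\in E$ with density proportional to $e^{-f}$, and set $\widetilde\mu\gets\mu_{P'}+\lambda\xi/N$
\State Output the first $Q\in\{c_1,\dots,c_J\}^n$, in a fixed order, minimizing $S_U(\mu_Q-\widetilde\mu)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Differential privacy}

\begin{thm}[Privacy]\label{thm:dp}
Algorithm~\ref{alg:main} satisfies $\epsilon$-DP.
\end{thm}
\begin{proof}
Substituting $u+v$ for $u$ in the definition of $f$ gives $|f(z+v)-f(z)|\le\lambda\|v\|_B$. For every input, $\widetilde\mu$ lies in the affine space $b(c_1)+E$. Its density there is proportional to $z\mapsto\exp(-f(N(z-\mu_{P'})/\lambda))$, with a normalizing constant independent of $P$. Replacing a record changes $\mu_{P'}$ by $v/n$ for some $v\in B$. The argument of $f$ then changes by $\epsilon v/\lambda$, so its value changes by at most $\epsilon$. Hence $\widetilde\mu$ is $\epsilon$-DP, and $Q$ is a function of $\widetilde\mu$.
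\end{proof}

\subsubsection{Utility-privacy trade-off for a given factorization}

\begin{thm}[Utility of Algorithm~\ref{alg:main}]\label{thm:utility}
For every $P\in X^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\err(\KD_Q,P)\le\eta r_U+\frac6N\Big(\omega_U\omega_V+r_U\omega_V\sqrt{2\log(2/\delta)}+r_Ur_V\log(2/\delta)\Big).
\]
Moreover, $\E\,\err(\KD_Q,P)\le\eta r_U+21.4\,\omega_U\omega_V/N$.
\end{thm}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:utility}. Rounding costs at most $\eta r_U$. Noise and fitting together cost at most $2\lambda S_U(\xi)/N$. For $\lambda=3\omega_V$, we show that $S_U(\xi)$ satisfies the same exponential moment bound as $S_U(g)$ for a standard Gaussian $g$, up to a factor of two and over a sufficient range of exponents.
\end{proof}

\subsection{Worst-case utility-privacy trade-off for arbitrary kernels}

Let $K$ be a bounded positive definite kernel on $X=\Omega$, with feature map $\phi$. Define
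\[
\omega_K=\omega(\phi(X)),\qquad
\omega_K(N)=\sup_{A\subseteq X,\ 1\le|A|\le N}\omega(\phi(A)),\qquad
\Delta_K=\sup_{x,p,q\in X}|K(x,p)-K(x,q)|.
\]

\begin{thm}[Trade-off for every kernel]\label{thm:general}
If $N=\epsilon n\ge1$, then
\[
\frac{\omega_K(N)^2+\Delta_K}{100\,\epsilon n}\ \le\ \mathcal E(n,\epsilon)\ \le\ \frac{100\,(\omega_K^2+\Delta_K)}{\epsilon n}.
\]
If $K(x,x)$ is constant, then $\Delta_K\le\pi\omega_K^2$.
\end{thm}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:general}. For the upper bound we use a recentered copy of $\phi$ on both sides of the factorization.

For the lower bound, let $Z=n(\KD_P-F)$ be the unnormalized error of a mechanism. Let $G$ be an independent Gaussian process with covariance $K$, and let $x^*$ maximize $Z+sG$. If $Z$ is small, then $G_{x^*}$ is close to the supremum of $G$. On the other hand, moving one record from $o$ to $x^*$ adds $K(\cdot,x^*)-K(\cdot,o)$ to $n\KD_P$. Shifting $sG$ by the same function tilts the law of $G$ by $\exp((G_{x^*}-G_o)/s)$, up to normalization. Privacy therefore forces $\E G_{x^*}$ to be at most about $s\epsilon$. Taking $s$ of order $\omega_K(N)/\epsilon$ gives the result.
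\end{proof}

\begin{cor}\label{cor:iff}
If $\omega_K<\infty$, then $\mathcal E(n,\epsilon)=\Theta((\omega_K^2+\Delta_K)/(\epsilon n))$ with universal constants, once $\epsilon n$ exceeds a threshold depending only on $K$. For finite $X$, $\epsilon n\ge|X|$ suffices. If $\omega_K=\infty$, then $\epsilon n\,\mathcal E(n,\epsilon)\to\infty$ as $\epsilon n\to\infty$.
\end{cor}
\begin{proof}
By definition, $\omega_K(N)$ increases to $\omega_K$, and equals it when $N\ge|X|$.
\end{proof}

By Dudley's bound, every H\"older continuous kernel on a bounded subset of $\R^d$ has $\omega_K<\infty$, and so admits the rate $1/(\epsilon n)$. Continuity alone is not enough. Consider $K(x,p)=\sum_{j\ge1}j^{-2}\cos(3^j(x-p))$ on $[0,2\pi]$. Its projection onto the first $m$ frequencies gives the process $\sum_{j\le m}j^{-1}(g_j\cos3^jx+g_j'\sin3^jx)$. Averaging against the probability density $\frac1{2\pi}\prod_{j\le m}(1+\operatorname{sgn}(g_j)\cos3^jx)$ shows that the maximum of this process is at least $\frac12\sum_{j\le m}|g_j|/j$. Hence $\omega_K=\infty$.

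\subsection{Gaussian and other radial kernels}

We now let $X$ be a cube of edge $R>0$ in $\R^d$, with diameter $\rho=R\sqrt d$, and take $\Omega=\R^d$. Theorem~\ref{thm:general} does not settle this case, because the error is measured on an unbounded set and we want a sharp answer for every $n$.

\begin{defn}\label{def:regular}
Let $0<\beta\le2$. A kernel $K(x,p)=k(\|x-p\|)$ is \emph{$\beta$-regular} if $k(r)=\int e^{-tr^2/2}\,\nu(dt)$ for a probability measure $\nu$ on $(0,\infty)$, and for some $L\ge1$,
\[
1-k(r)\le Lr^\beta\quad\text{and}\quad k(r)\le Lr^{-\beta}\qquad\text{for all }r>0.
\]
\end{defn}

The Gaussian kernel $e^{-r^2/2}$ and the Cauchy kernel $1/(1+r^2)$ are $2$-regular. The Laplace kernel $e^{-r}$ is $1$-regular, and every Mat\'ern kernel is $\beta$-regular for some $\beta$. For bandwidth $\sigma$, replace $R$ by $R/\sigma$.

\begin{thm}[Optimal trade-off for radial kernels]\label{thm:radial}
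Let $K$ be $\beta$-regular, and suppose that $\beta=2$ or $\rho\ge1$. For $0<\delta\le1/4$, put
\[
\alpha^*=\min\{1,\rho\}\cdot\min\left\{1,\ \frac{d\log(2+\rho)+\log(1/\delta)}{\epsilon n}\right\}.
\]
There are constants $c,C>0$, depending only on the function $k$, such that:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main}, with parameters independent of $\delta$, satisfies for every $P\in X^n$
\[
\Pr\Big[\sup_{x\in\R^d}|\KD_Q(x)-\KD_P(x)|\le C\alpha^*\Big]\ge1-\delta.
\]
\item[(ii)] Every $\epsilon$-DP mechanism has an input $P\in X^n$ on which its output $F$ satisfies $\Pr[\err(F,P)\ge c\alpha^*]>\delta$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:radial}. The usual feature map has infinite width over $\R^d$. We rebalance it so that $a(x)$ decays away from the cube while $b(p)$ stays bounded on the cube. Both widths are then $O(\sqrt{d\log(2+\rho)})$, and Theorem~\ref{thm:utility} applies. Part (ii) follows by packing.
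\end{proof}

\section{Comparison with earlier bounds}\label{sec:compare}

Table~\ref{tab:compare} lists guarantees for the Gaussian kernel. The first row optimizes the bin width $w$ in Theorem~3 of \citet{kreacic}. The third row results from discretizing records and evaluation points.

\begin{table}[h]
\centering\small
\caption{Gaussian kernel, $\rho\ge1$, constant failure probability.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Source & Privacy & Criterion & Error\\
\midrule
\citet{kreacic} & pure & uniform & $O((\rho^d/N)^{1/(d+1)})$\\
\citet{wagner} & pure & one fixed point & $\min\{O(N^{-1/2}),(\log N)^{O(d)}/N\}$\\
\citet{fitz,zou} & pure & uniform & $\widetilde O(d/\sqrt N)$\\
\citet{ding} & $(\epsilon,\delta')$ & MMD, so uniform & $C_{d,R}\sqrt{\log(1/\delta')}/N$\\
Theorem~\ref{thm:radial} & pure & uniform & $\Theta(\min\{1,d\log(2+\rho)/N\})$\\
\bottomrule
\end{tabular}
\end{table}

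\paragraph{Beyond worst-case inputs}
Theorem~5 of \citet{kreacic} assumes $(R/w)^d\le1/\delta$. Its bound is at least
\[
\frac{8M\log(1/\delta)}N+\frac mn+\frac{w\sqrt d}{2\sqrt e},
\]
where $M$ counts heavy bins and $m$ counts records in light bins. If this is below $1$, then $M\ge1$ and $w\sqrt d<4$, so $\log(1/\delta)\ge d\log(\rho/4)$. For $\rho\ge8$ it follows that $\alpha^*$ is at most a constant times their bound on every dataset, however well clustered.

\paragraph{Gaussian input data}
For fixed $d$ and $R$, Theorem~\ref{thm:radial}(i) gives $O(1/(\epsilon n))$ on every input in the cube, including samples from Gaussian mixtures. This is below the $O(n^{-1/2})$ rate that \citet{kreacic} asked about, although it is achieved by a different algorithm. It does not conflict with sampling error, since the target is $\KD_P$ and not a population density.

\paragraph{Nonsmooth kernels}
For the Laplace kernel, \citet{ding} prove an MMD lower bound of order $N^{-(d+1)/(2d)}$ in fixed dimension. When $d\ge2$, the uniform rate $1/N$ of Theorem~\ref{thm:radial} therefore cannot be obtained by bounding MMD.

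\section{Conclusions and Future work}

We determined the optimal uniform error of $\epsilon$-DP synthetic data for the Gaussian kernel at every sample size, and for all bounded positive definite kernels at large sample sizes. For a general kernel, Theorem~\ref{thm:general} leaves a gap while $\omega_K(N)$ is much smaller than $\omega_K$. It would be interesting to close it.

The other main question is computational. The noise in Algorithm~\ref{alg:main} is log-concave, but its dimension can be exponential in $d$, and the fitting step is an exhaustive search. We do not know how close a scalable method, such as the data dependent KD-tree of \citet{kreacic}, can come to $\alpha^*$.

\appendix

\section{Some auxiliary results}

The first two facts are standard; see \citet[Chapters 4, 7 and 8]{vershynin}. Let $\mathcal N(S,u)$ be the least number of closed balls of radius $u$ that cover $S$.

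\begin{fact}\label{fact:width}
Gaussian width is monotone, positively homogeneous, and additive under Minkowski sums. It is unchanged by negation and by taking convex hulls, and it does not increase under orthogonal projection. If $S=-S$, then $r(S)\le\sqrt{\pi/2}\,\omega(S)$, because $\E|\ip vg|=\sqrt{2/\pi}\,\|v\|$.
\end{fact}

\begin{fact}\label{fact:entropy}
If $\omega(S)<\infty$, then $S$ is totally bounded (Sudakov). For an absolute constant $C$, $\omega(S)\le C\int_0^\infty\sqrt{\log\mathcal N(S,u)}\,du$ (Dudley). Every subset of a ball of radius $s$ in $\R^d$ contains a $\tau$-net of size at most $(1+2s/\tau)^d$.
\end{fact}

\begin{fact}[\citealp{vitale}; for the geometric form see \citealp{mcmullen}]\label{fact:vitale}
If $S\subset\R^m$ is nonempty and bounded, and $g$ is standard Gaussian, then
\[
\E\sup_{v\in S}\exp\big(\ip vg-\tfrac12\|v\|^2\big)\le e^{\omega(S)}.
\]
\end{fact}

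\begin{fact}[Gaussian shift]\label{fact:shift}
If $g$ is standard Gaussian in $\R^m$, $v\in\R^m$ and $\mathcal A$ is a Borel set, then
$\Pr[g+v\in\mathcal A]=\E\big[\mathbf 1_{\mathcal A}(g)\exp(\ip vg-\frac12\|v\|^2)\big]$.
\end{fact}

\section{Utility of Algorithm~\ref{alg:main}}\label{app:utility}

\begin{lem}[Exponential moments of the noise]\label{lem:noise}
The function $e^{-f}$ is integrable on $E$, and for $0\le\theta\le\omega_V/(r_Ur_V)$,
\[
\E\,e^{\theta S_U(\xi)}\le2\exp\big(\theta\omega_U+\tfrac12\theta^2r_U^2\big).
\]
\end{lem}
\begin{proof}
Let $m=\dim E$, and let $U_0$ be the orthogonal projection of $U$ onto $E$. For $z\in E$ we have $S_U(z)=\sup_{y\in U_0}\ip yz$. By Fact~\ref{fact:width}, $\omega(U_0)\le\omega_U$ and $\omega(B)\le\omega_V$. Also $r(U_0)\le r_U$ and $r(B)\le r_V$. Expanding the square in the definition of $f$,
\begin{equation}\label{eq:expand}
e^{\theta S_U(z)-f(z)}=e^{-\|z\|^2/2}\sup_{u\in E,\ y\in U_0}\exp\big(\ip{u+\theta y}z-\tfrac12\|u\|^2-\lambda\|u\|_B\big).
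\end{equation}
Fix $u$ and $y$, and put $v=u+\theta y$. The restriction on $\theta$ gives $\theta\ip uy\le\theta r_Ur_V\|u\|_B\le\omega_V\|u\|_B$. Hence
\[
-\tfrac12\|u\|^2=-\tfrac12\|v\|^2+\theta\ip uy+\tfrac12\theta^2\|y\|^2
\le-\tfrac12\|v\|^2+\omega_V\|u\|_B+\tfrac12\theta^2r_U^2.
\]
Put $\kappa=\lambda-\omega_V=2\omega_V$. The expression inside the supremum in \eqref{eq:expand} is then at most
\[
e^{\theta^2r_U^2/2}\,e^{-\kappa\|u\|_B}\exp\big(\ip vz-\tfrac12\|v\|^2\big).
\]
For $t\ge0$, let $W_t(z)=\sup_{v'\in tB+\theta U_0}\exp(\ip{v'}z-\frac12\|v'\|^2)$. We have $e^{-\kappa\|u\|_B}=\int_{\|u\|_B}^\infty\kappa e^{-\kappa t}\,dt$, and $v\in tB+\theta U_0$ whenever $t\ge\|u\|_B$. Therefore
\[
e^{\theta S_U(z)-f(z)}\le e^{-\|z\|^2/2}\,e^{\theta^2r_U^2/2}\int_0^\infty\kappa e^{-\kappa t}W_t(z)\,dt.
\]
Facts~\ref{fact:width} and~\ref{fact:vitale} give $\E W_t(g)\le e^{t\omega_V+\theta\omega_U}$. Since $\int_0^\infty\kappa e^{-\kappa t+t\omega_V}dt=2$, Tonelli's theorem yields
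\[
\int_Ee^{\theta S_U(z)-f(z)}\,dz\le2\,(2\pi)^{m/2}\exp\big(\theta\omega_U+\tfrac12\theta^2r_U^2\big).
\]
The case $\theta=0$ proves integrability. Taking $u=0$ shows $f(z)\le\|z\|^2/2$, so $\int_Ee^{-f}\ge(2\pi)^{m/2}$. Dividing the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
The rounded dataset $P'$ is a candidate in the last step of the algorithm, so $S_U(\mu_Q-\widetilde\mu)\le S_U(\mu_{P'}-\widetilde\mu)=\lambda S_U(\xi)/N$. Also $\|\mu_P-\mu_{P'}\|\le\eta$. By \eqref{eq:seminorm} and the triangle inequality,
\begin{equation}\label{eq:decomp}
\err(\KD_Q,P)\le\eta r_U+6\,\omega_VS_U(\xi)/N.
\end{equation}
For $\ell>0$, take $\theta=\min\{\sqrt{2\ell}/r_U,\ \omega_V/(r_Ur_V)\}$. Then
\[
\omega_U+\tfrac12\theta r_U^2+\ell/\theta\ \le\ \omega_U+r_U\sqrt{2\ell}+\ell\,r_Ur_V/\omega_V\ =:\ T(\ell).
\]
Lemma~\ref{lem:noise} and Markov's inequality give $\Pr[S_U(\xi)>T(\ell)]\le2e^{-\ell}$. With $\ell=\log(2/\delta)$, this and \eqref{eq:decomp} prove the first claim.

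For the second claim take $\ell=\log2$. Lemma~\ref{lem:noise} and Jensen's inequality give $\E S_U(\xi)\le T(\log2)$. The sets $U$ and $V$ are symmetric, so Fact~\ref{fact:width} gives
\[
T(\log2)\le\omega_U\big(1+\sqrt{\pi\log2}+\tfrac\pi2\log2\big)<3.565\,\omega_U.
\]
Substituting into \eqref{eq:decomp} finishes the proof.
\end{proof}

\section{Arbitrary kernels}\label{app:general}

In this section $\Delta=\Delta_K$. In the next two lemmas, $F$ is the output of an arbitrary $\epsilon$-DP mechanism, and $\alpha=\sup_P\E\,\err(F,P)$ is assumed finite.

\begin{lem}[Lower bound by Gaussian width]\label{lem:lower}
For every $A\subseteq X$ of finite size $m\ge1$,
\[
\omega(\phi(A))^2\le4\Big(\epsilon+\frac mn\Big)(2n\alpha+\Delta).
\]
\end{lem}
\begin{proof}
Write $\omega_A=\omega(\phi(A))$ and $\epsilon'=\epsilon+m/n$. We may assume $\omega_A>0$. Fix $o\in A$ and $s>0$.

\emph{Histograms.} Let $\mathcal H$ be the set of vectors $h\in\mathbb Z_{\ge0}^A$ with sum $n$, and let $\mathcal H_o=\{h\in\mathcal H:h_o\ge1\}$. Then
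\begin{equation}\label{eq:ratio}
\frac{|\mathcal H|}{|\mathcal H_o|}=\binom{n+m-1}{m-1}\Big/\binom{n+m-2}{m-1}=\frac{n+m-1}n\le e^{m/n}.
\end{equation}
For $p\in A$ and $h\in\mathcal H_o$, let $h^p\in\mathcal H$ be obtained by moving one record from $o$ to $p$. For each $p$, the map $h\mapsto h^p$ is injective. Let $\mathcal M_h$ be the law of $(F(x))_{x\in A}$ when the input is a uniformly random ordering of the records counted by $h$. The orderings for $h$ and $h^p$ can be coupled to differ in at most one position. Hence $\mathcal M_h\le e^\epsilon\mathcal M_{h^p}$ as measures.

\emph{A perturbed maximizer.} For $h\in\mathcal H$, $y\in\R^A$ and $z\in\operatorname{span}\phi(A)$, let $\chi(h,y,z)$ be the first point $x\in A$, in a fixed order, that maximizes
\[
\Big\langle\phi(x),\ \sum_{q\in A}h_q\phi(q)+sz\Big\rangle-ny_x.
\]
With $v_p=\phi(p)-\phi(o)$, we have for $h\in\mathcal H_o$
\begin{equation}\label{eq:exchange}
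\chi(h,y,z+v_p/s)=\chi(h^p,y,z).
\end{equation}
Note also that $\|v_p\|^2=K(p,p)-K(p,o)+K(o,o)-K(o,p)\le2\Delta$.

Draw $h$ uniformly from $\mathcal H_o$, then $Y\sim\mathcal M_h$, and an independent standard Gaussian $g$ in $\operatorname{span}\phi(A)$. Put $G_x=\ip{\phi(x)}g$ and $x^*=\chi(h,Y,g)$.

\emph{Use of privacy.} We split according to the value of $x^*$. Applying Fact~\ref{fact:shift} together with \eqref{eq:exchange}, then privacy, then injectivity, we obtain
\begin{align*}
\E\exp\Big(\frac{\ip{v_{x^*}}g}s-\frac{\|v_{x^*}\|^2}{2s^2}\Big)
&=\frac1{|\mathcal H_o|}\sum_{p\in A}\sum_{h\in\mathcal H_o}\ \Pr_{Y\sim\mathcal M_h,\,g}[\chi(h^p,Y,g)=p]\\
&\le\frac{e^\epsilon}{|\mathcal H_o|}\sum_{p\in A}\sum_{h\in\mathcal H_o}\ \Pr_{Y\sim\mathcal M_{h^p},\,g}[\chi(h^p,Y,g)=p]\\
&\le\frac{e^\epsilon}{|\mathcal H_o|}\sum_{h'\in\mathcal H}\sum_{p\in A}\ \Pr_{Y\sim\mathcal M_{h'},\,g}[\chi(h',Y,g)=p].
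\end{align*}
In the last line each sum over $p$ equals one, so by \eqref{eq:ratio} the total is at most $e^{\epsilon'}$. We have $\ip{v_{x^*}}g=G_{x^*}-G_o$ and $\E G_o=0$. Jensen's inequality therefore gives
\begin{equation}\label{eq:private}
\E G_{x^*}\le s\epsilon'+\Delta/s.
\end{equation}

\emph{Use of accuracy.} The point $x^*$ maximizes $Z_x+sG_x$, where $Z_x=\sum_qh_qK(x,q)-nY_x$. Thus $sG_{x^*}\ge s\max_xG_x-2\max_x|Z_x|$. Since $\E\max_x|Z_x|\le n\alpha$,
\begin{equation}\label{eq:accurate}
\E G_{x^*}\ge\omega_A-2n\alpha/s.
\end{equation}
Together, \eqref{eq:private} and \eqref{eq:accurate} give $s\omega_A-s^2\epsilon'\le2n\alpha+\Delta$. Take $s=\omega_A/(2\epsilon')$.
\end{proof}

\begin{lem}[Lower bound by sensitivity]\label{lem:two}
If $N\ge1$, then $\Delta\le7.5\,N\alpha$.
\end{lem}
\begin{proof}
Let $j=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le j\le n$ and $j\epsilon\le1$. Fix $x,p,q\in X$. Let $P$ consist of $n$ copies of $q$, and obtain $P'$ by replacing $j$ of them with $p$. The output law on $P$ is at most $e$ times the output law on $P'$. Hence
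\[
\frac jn|K(x,p)-K(x,q)|\le\E_P|F(x)-\KD_P(x)|+\E_P|F(x)-\KD_{P'}(x)|\le(1+e)\alpha.
\]
It follows that $\Delta\le2(1+e)N\alpha\le7.5\,N\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Lower bound.} If $|A|\le N$, then $\epsilon+|A|/n\le2\epsilon$. Lemmas~\ref{lem:lower} and~\ref{lem:two} give
\[
\omega(\phi(A))^2+\Delta\le16N\alpha+9\Delta\le100N\alpha.
\]
Take the supremum over $A$ and the infimum over mechanisms.

\emph{Upper bound.} If $\Delta=0$, all datasets have the same kernel density. If $\omega_K=\infty$, there is nothing to prove. Otherwise fix $o\in X$ and set
\[
a(x)=\big(\phi(x)-\phi(o),\ \sqrt\Delta\big),\qquad
b(p)=\Big(\phi(p)-\phi(o),\ \frac{K(o,p)-K(o,o)}{\sqrt\Delta}\Big).
\]
Then $\ip{a(x)}{b(p)}=K(x,p)-K(x,o)$. Since $\Delta>0$, both $U$ and $V$ have positive width. Both are contained in $(\phi(X)-\phi(X))\times[-\sqrt\Delta,\sqrt\Delta]$, whose width is $2\omega_K+\sqrt{2\Delta/\pi}$. So $(a,b)$ is a factorization, and by Cauchy--Schwarz
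\[
\omega_U\omega_V\le(4+2/\pi)(\omega_K^2+\Delta).
\]
As $21.4\,(4+2/\pi)<100$, Theorems~\ref{thm:dp} and~\ref{thm:utility} with small enough $\eta$ give the bound.

\emph{Constant diagonal.} In this case $2(K(x,p)-K(x,q))=\|\phi(x)-\phi(q)\|^2-\|\phi(x)-\phi(p)\|^2$. By Fact~\ref{fact:width}, $2\Delta\le r(\phi(X)-\phi(X))^2\le2\pi\omega_K^2$.
\end{proof}

\section{Special case: radial kernels}\label{app:radial}

Translate the cube so that its center is the origin; then $\|p\|\le\rho/2$ on $X$. In this section, $C$ denotes constants that depend only on $L$ and $\beta$. Put
\[
\bar\rho=\min\{1,\rho\}^{\beta/2},\qquad\Lambda=d\log(2+\rho)+\log(1/\delta).
\]
Under the hypotheses of Theorem~\ref{thm:radial}, $\bar\rho=\min\{1,\rho\}$ and $\Lambda>\log8>2$.

\begin{lem}[A factorization that decays at infinity]\label{lem:radial}
A $\beta$-regular kernel has a factorization on $\R^d\times X$ with
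\[
r_U\le1,\qquad\omega_U\le C\sqrt{d\log(2+\rho)},\qquad r_V\le C\bar\rho,\qquad\omega_V\le C\bar\rho\sqrt{d\log(2+\rho)}.
\]
\end{lem}
\begin{proof}
\emph{Construction.} Let $\varphi:\R^d\to H_0$ be a feature map of $e^{-\|x-p\|^2/2}$. Its values are unit vectors, and it is $1$-Lipschitz because $2-2e^{-r^2/2}\le r^2$. For $t>0$, define $\gamma_t>0$ by $\gamma_t^2=(1+t\rho^2)/(2+t\rho^2)\in[\frac12,1)$, and set
\[
a_t(x)=\exp\Big(-\frac{t\|x\|^2}{2(2+t\rho^2)}\Big)\varphi(\gamma_t\sqrt t\,x),\qquad
b_t(p)=\exp\Big(\frac{t\|p\|^2}{2(1+t\rho^2)}\Big)\varphi(\sqrt t\,p/\gamma_t).
\]
We have $1-\gamma_t^2=1/(2+t\rho^2)$, $\gamma_t^{-2}-1=1/(1+t\rho^2)$, and
\[
\|x-p\|^2=\|\gamma_tx-p/\gamma_t\|^2+(1-\gamma_t^2)\|x\|^2-(\gamma_t^{-2}-1)\|p\|^2.
\]
Hence $\ip{a_t(x)}{b_t(p)}=e^{-t\|x-p\|^2/2}$. The scalar factor in $a_t$ is at most $1$, and the one in $b_t$ is at most $e^{1/8}$ on $X$. So $a(x)=(a_t(x))_t$ and $b(p)=(b_t(p))_t$ belong to $H=L^2(\nu;H_0)$. They satisfy $\ip{a(x)}{b(p)}=K(x,p)$ and $r_U\le1$. Both widths are positive because $k$ is strictly decreasing.

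\emph{Continuity.} The scalar factor in $a_t$ is $\sqrt t$-Lipschitz, so $a_t$ is $2\sqrt t$-Lipschitz. On $X$, the gradient of the scalar factor in $b_t$ has norm at most
\[
e^{1/8}\frac{t\rho/2}{1+t\rho^2}\le\frac{e^{1/8}\sqrt t}4.
\]
So $b_t$ is Lipschitz on $X$ with constant $e^{1/8}(\frac14+\sqrt2)\sqrt t\le2\sqrt t$. For either map, the squared distance between the images of two points at distance $r$ is therefore at most
\[
\min\{4tr^2,6\}\le12(1-e^{-tr^2/2}).
\]
The last inequality holds because $1-e^{-v}$ is concave and increasing, and $12(1-e^{-3/4})>6$. Integrating against $\nu$ gives
\begin{equation}\label{eq:holder}
\|a(x)-a(x')\|^2\le12\big(1-k(\|x-x'\|)\big)\le12L\min\{1,\|x-x'\|^\beta\},
\end{equation}
and the same bound for $b$ on $X$. In particular $r_V\le\sqrt{12L}\,\bar\rho$.

\emph{Width of $V$.} For $0<u\le1$, take a net of $X$ with mesh $\min\{1,\rho\}\,u^{2/\beta}$. By \eqref{eq:holder} and Fact~\ref{fact:entropy},
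\[
\mathcal N\big(b(X),\sqrt{12L}\,\bar\rho\,u\big)\le\big(1+\max\{1,\rho\}\,u^{-2/\beta}\big)^d.
\]
For $u>1$ a single ball suffices. Dudley's bound gives $\omega_V=2\omega(b(X))\le C\bar\rho\sqrt{d\log(2+\rho)}$.

\emph{Width of $U$.} We have $t/(2+t\rho^2)\ge\min\{t/4,\,1/(2\rho^2)\}$, and $e^{-v}\le v^{-\beta/2}$ for $v>0$. Thus for $x\ne0$,
\[
\|a(x)\|^2=\int\exp\Big(-\frac{t\|x\|^2}{2+t\rho^2}\Big)\nu(dt)
\le k\Big(\frac{\|x\|}{\sqrt2}\Big)+e^{-\|x\|^2/(2\rho^2)}
\le(L+\rho^\beta)\Big(\frac{\sqrt2}{\|x\|}\Big)^\beta.
\]
Fix $0<u\le1$, and put $s=\sqrt2\,((L+\rho^\beta)/u^2)^{1/\beta}$ and $\tau=(u^2/(12L))^{1/\beta}$. If $\|x\|\ge s$, then $a(x)$ is within distance $u$ of the origin. By \eqref{eq:holder}, the remaining values of $a$ are within $u$ of the image of a $\tau$-net of the ball of radius $s$. Therefore $\mathcal N(U,u)\le1+2(1+2s/\tau)^d$.

Since $s/\tau\le C(1+\rho)u^{-4/\beta}$, we get $\log\mathcal N(U,u)\le Cd\log((2+\rho)/u)$. For $u>1$ a single ball suffices. Dudley's bound gives the claim.
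\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}(i)]
Run Algorithm~\ref{alg:main} with the factorization of Lemma~\ref{lem:radial} and $\eta=\bar\rho/N$. Each term in the first bound of Theorem~\ref{thm:utility} is at most $C\bar\rho\Lambda/N$. Moreover, $\mu_Q-\mu_P$ is an average of elements of $V$, so by \eqref{eq:seminorm} the error never exceeds $r_Ur_V\le C\bar\rho$. The smaller of the two bounds is at most $C\alpha^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}(ii)]
Let $\tau=\min\{1,\rho\}/13$, and let $q_1,\dots,q_M$ be a maximal subset of $X$ with pairwise distances at least $\tau$. The balls of radius $\tau$ around these points cover $X$, and each has volume at most $(2\pi e/d)^{d/2}\tau^d$. Hence
\[
M\ge\Big(\frac\rho{\sqrt{2\pi e}\,\tau}\Big)^d\ge(3\max\{1,\rho\})^d\ge\max\{3,(2+\rho)^d\}.
\]
The derivative $k'(r)=-\int tre^{-tr^2/2}\nu(dt)$ is continuous and negative for $r>0$. So $c_0=\min_{1\le r\le2}|k'(r)|$ is positive. For $i\ne l$, the point $x_{il}=q_i+(q_i-q_l)/\|q_i-q_l\|$ satisfies
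\begin{equation}\label{eq:separated}
K(x_{il},q_i)-K(x_{il},q_l)=k(1)-k(1+\|q_i-q_l\|)\ge c_0\tau.
\end{equation}

Let $j=\min\{n,\lfloor\Lambda/(2\epsilon)\rfloor\}$. Since $\Lambda>2$ and $\epsilon\le1$, we have $j/n\ge\frac14\min\{1,\Lambda/N\}$. Let $P_i$ consist of $j$ copies of $q_i$ followed by $n-j$ copies of the origin. Let $\mathcal A_i$ be the event that $|F-\KD_{P_i}|<c_0\tau j/(2n)$ at all the points $x_{ll'}$. By \eqref{eq:separated}, these events are pairwise disjoint.

Suppose that $\Pr_{P_i}[\mathcal A_i]\ge1-\delta$ for every $i$. The datasets differ in $j$ records and $j\epsilon\le\Lambda/2$, so
\[
\delta\ge\sum_{i\ge2}\Pr_{P_1}[\mathcal A_i]\ge(M-1)(1-\delta)e^{-\Lambda/2}\ge\tfrac12Me^{-\Lambda/2}.
\]
As $M/\delta\ge e^\Lambda$, this gives $e^\Lambda\le4$, contradicting $\Lambda>\log8$. Hence on some $P_i$, with probability greater than $\delta$, the error is at least $c_0\tau j/(2n)\ge c_0\alpha^*/104$.
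\end{proof}

\end{document}
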